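# THE MAXIMAL RATE OF SEARCH FOR SIGNIFICANT VARIABLES AT A PRESCRIBED ERROR PROBABILITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A fixed number $s$ of significant variables is sought among $t\to\infty$ binary ones by a static design. The response is linear with finitely supported IID noise or, more generally, is given by any finite transition matrix. Malyutov and Sadaka attained the capacity $\mathcal C(s)$ by a test that needs no knowledge of the model and takes about $t^s\log t$ operations. We find the maximal rate over all designs and tests at mean error probability $\gamma$, for every $\gamma$ outside a countable set. This rate can exceed $\mathcal C(s)$. For every $\gamma\in(0,1)$ it does so in some linear model with two equal coefficients, although each fixed linear model has rate $\mathcal C(s)$ for all small $\gamma$. For symmetric models with $s=2$ the rate is a step function, given by a finite-dimensional maximization, with jumps only at $\gamma=\frac12,\frac13,\dots$. Under a suitably chosen concatenated design, every rate below the maximal one is attained in $O(\log t)$ operations by a test that knows about the model only $s$ and a bound on the number of output values. At rates below $\mathcal C(s)$, exponentially small error is attained in $(\log t)^{O(1)}$ operations.

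## INTRODUCTION. FORMULATION OF MAIN RESULTS.

The theory of screening experiments asks how few trials are needed to find a handful of influential factors in a long list. It grew from Dorfman's pooled tests, the Random Balance Method and the weighing problems of Erdős and Renyi. Surveys are given in Malyutov (2013) and Dyachkov (2014). Its basic example is the linear model
$$z_i=\sum_{j=1}^s b_jx_i(\lambda_j)+e_i,\qquad i=1,\dots,N. \tag{1}$$
Here $\|x_i(\lambda)\|$ is an $N\times t$ design with entries $\pm1$, the coefficients $b_j$ are nonzero, and the errors $e_i$ are IID with finite support.

We also admit a *general model*. In it the outputs lie in a finite set $\mathcal Z$ and are conditionally independent, with laws $W(\cdot\,|\,x_i(\lambda_1),\dots,x_i(\lambda_s))$. The model and $s$ stay fixed as $t\to\infty$. The tuple $(\lambda_1,\dots,\lambda_s)$ is uniform among ordered tuples of distinct indices, and a test must name the set $A=\{\lambda_1,\dots,\lambda_s\}$.

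Let $\gamma(N,t)$ be the least mean error probability (MEP) over all designs and all tests, including tests that know $W$. Let $N(\gamma)$ be the least $N$ with $\gamma(N,t)\le\gamma$. The maximal asymptotic rate is
$$AR(\gamma)=\lim_{t\to\infty}\frac{\log t}{N(\gamma)},\qquad 0<\gamma<1,$$
when the limit exists.

For independent inputs with $P(X_j=1)=\beta_j$ and nonempty $V\subset[s]$, put
$$I_V(\beta_1,\dots,\beta_s)=I(X_V\wedge Z\,|\,X_{V^c}).$$
The capacity of search with vanishing MEP is
$$\mathcal C(s)=\max_\mu\min_V\frac1{|V|}\int I_V(\beta,\dots,\beta)\,d\mu(\beta), \tag{2}$$
where $\mu$ runs over distributions on $[0,1]$; see Malyutov (1979) and Malyutov and Mateev (1980).

The main theorem of Malyutov and Sadaka (their Theorem 2) attains every rate below (2) in model (1), with exponentially small MEP. Their test maximizes the empirical Shannon information (ESI) over all $s$-subsets, following Csiszar and Körner (1981) and Dyachkov and Rashad (1989). It uses neither the coefficients nor the law of errors, but it takes about $t^s\log t$ operations. Their faster test takes $t\log t$ operations and in general loses rate. They also describe the rate of the first test as maximal for every fixed MEP.

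We improve this theorem in two ways. We determine the best rate at a fixed MEP over all designs, and find that it is sometimes larger than (2). We also attain it with a number of operations proportional to the number of experiments.

The larger rates come from treating the variables unequally. A *stratified randomization* with $K$ classes is a pair $(\pi,\mu)$, where $\pi$ is a distribution on $[K]$ and $\mu$ is a finitely supported distribution on $[0,1]^K$. A share $\pi_u$ of the variables forms class $u$. Each row of the design draws $\beta\sim\mu$ and sets each variable of class $u$ to $1$ independently with probability $\beta_u$.

If the significant variables fall into classes $\mathbf u=(u_1,\dots,u_s)$, the relevant rate is
$$F_\mu(\mathbf u)=\min_V\frac1{|V|}\int I_V(\beta_{u_1},\dots,\beta_{u_s})\,d\mu(\beta).$$
Define
$$\Gamma(R)=\inf_{K,\pi,\mu}\pi^s\{\mathbf u:F_\mu(\mathbf u)<R\},\qquad \mathcal C_\gamma=\sup\{R:\Gamma(R)<\gamma\}. \tag{3}$$
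Write $\Gamma_K$ for the same infimum over at most $K$ classes. The case $K=1$ gives (2), so $\mathcal C_\gamma\ge\mathcal C(s)$.

**Theorem 1.** *Fix $s$, a stratified randomization $(\pi,\mu)$, numbers $R,\eta>0$ and an integer $z_0$. There is $c>0$ such that, for all large $t$ and every integer $1\le k\le c\log t$, there are a random design with $N\le R^{-1}\log t$ rows and a test, depending only on these data, with the following properties.*

*i. In every general model with $|\mathcal Z|\le z_0$, the MEP averaged over the design is at most*
$$\pi^s\{F_\mu<R+\eta\}+s^22^{-k}+t^{-c}.$$

*ii. The test takes $O(k\log t+k^{c_0})$ operations, where $c_0$ is an absolute constant. It uses the outputs only through comparisons for equality.*

With $k$ a large constant, every rate below $\mathcal C_\gamma$ is attained with MEP below $\gamma$ in $O(\log t)$ operations. With $K=1$ and $k=\lfloor c\log t\rfloor$, every rate below $\mathcal C(s)$ is attained with MEP exponentially small in $N$, in $(\log t)^{O(1)}$ operations.

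Operations are counted on a random access machine that holds the short description of the design given in Section 3. The columns of this design are not independent. As in (2), the best choice of the randomization depends on the model.

**Theorem 2.** *The following hold in every general model.*

*i. If $N^{-1}\log t\to R>0$, then*
$$\Gamma(R-)\le\liminf\gamma(N,t)\le\limsup\gamma(N,t)\le\Gamma(R+).$$

*ii. $AR(\gamma)$ exists and equals $\mathcal C_\gamma$ at every continuity point of the nondecreasing function $\gamma\mapsto\mathcal C_\gamma$.*

*iii. Let $0<\delta\le\frac12$, let $w$ be the least positive entry of $W$, and put $L=\log(|\mathcal Z|/(w\delta))$. For $K=2^{\lceil s^2L^4/\delta^6\rceil}$ and all $R$,*
$$\Gamma_K(R-5\delta)-\delta\le\Gamma(R)\le\Gamma_K(R).$$

For two symmetric variables the infimum in (3) can be evaluated. Write $I=I_{\{1,2\}}$ and
$$c_K=\frac12\max_{\beta\in[0,1]^K}\binom K2^{-1}\sum_{u<v}I(\beta_u,\beta_v),\qquad K\ge2.$$

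**Theorem 3.** *Let $s=2$ and $W(z|x,x')=W(z|x',x)$.*

*i. The sequence $c_K$ is nonincreasing and tends to $\mathcal C(2)$. We have $\Gamma(R)=0$ for $R\le\mathcal C(2)$, $\Gamma(R)=1/K$ for $c_{K+1}<R\le c_K$, and $\Gamma(R)=1$ for $R>c_2$.*

*ii. $AR(\gamma)=c_K$ for $1/K<\gamma<1/(K-1)$.*

The last theorem compares the new rate with (2).

**Theorem 4.** *i. For every linear model (1) there is $\gamma_0>0$ such that $AR(\gamma)=\mathcal C(s)$ for $\gamma<\gamma_0$. Moreover, for all $\gamma$,*
$$\mathcal C_\gamma\le2\min_V|V|^{-1}I_V(\tfrac12,\dots,\tfrac12)\le2\,\mathcal C(s).$$

*ii. For every $\gamma\in(0,1)$ there is a linear model (1) with $s=2$ and $b_1=b_2$ in which $\mathcal C_\gamma>\mathcal C(2)$. There is also a symmetric general model with $s=2$ in which this inequality holds for all $\gamma$ at once.*

*iii. In every general model $\mathcal C_\gamma\le\mathcal C(s)/(1-\gamma)$. For each $\gamma$, the supremum of $\mathcal C_\gamma/\mathcal C(s)$ over all $s$ and all general models with $\mathcal C(s)>0$ equals $1/(1-\gamma)$.*

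**Remark.** Thus (2) is not in general the maximal rate at a fixed MEP, even for model (1). This does not contradict its maximality for vanishing MEP, or the strong converses for designs with IID entries, such as those of Scarlett and Cevher (2017).

**Outline of MAC theory.** Search resembles transmission over a multiple access channel (MAC) with $s$ senders. When each sender has its own codebook, the capacity region does not depend on the error probability (Dueck (1981), Ahlswede (1982)). Kosut (2020) bounded the second-order term. Exact second-order coefficients, for instance for the binary adder channel, appear in the recent preprint [25]. Effros, Kostina and Yavas (2018) gave second-order achievability bounds for a common codebook.

In search, the senders must share one codebook. If that codebook consists of unlike classes, the classes of the transmitted words act as a random state of the channel. So the first-order rate itself can depend on $\gamma$. Formula (3) is a quantile, like the $\varepsilon$-capacity of Verdú and Han (1994), but here the statistician chooses the law of the state. We know of no earlier determination of this rate.

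The tools behind Theorem 1 are standard. Concatenation goes back to Forney (1966) and, in search, to Lindström (1975). It gives fast decoders for group testing in Indyk, Ngo and Rudra (2010) and Guruswami and Wang (2023). Linking the pieces of several messages is the theme of Amalladinne, Chamberland and Narayanan (2020). Recovery of messages from a sum of BCH syndromes is taken from Bar-David, Plotnik and Rom (1993). We combine these devices so that no rate is lost in an arbitrary unknown model.

## NOTATIONS

We use the abbreviations AR (asymptotic rate), ESI (empirical Shannon information), IID (independent identically distributed), MAC (multiple access channel), MEP (mean error probability) and SV (significant variable), and the following symbols.

| Symbol | Meaning |
|---|---|
| $[n]$ | the set $\{1,\dots,n\}$ |
| $\log$ | the natural logarithm |
| $H$, $h$ | entropy and the binary entropy function |
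| $\mathcal K(\cdot\Vert\cdot)$ | Kullback–Leibler divergence |
| $\mathcal I$ | information computed from the joint empirical distribution |
| $\pi^s$ | the law of $s$ independent draws from $\pi$ |

## 1. PRELIMINARIES

**Entropy and mutual information.**

**Lemma 1.1.** *i. Each $I_V$ is concave in each argument separately. For $s=2$, $I_{\{1,2\}}\le I_{\{1\}}+I_{\{2\}}$.*

*ii. In model (1), $I_V=H(\sum_{j\in V}b_jX_j+e)-H(e)$. There is $c>0$, depending only on the model, such that for $j\in V$ and every random $B\in[0,1]$ put in the $j$th place,*
$$EI_V(\dots,B,\dots)\le I_V(\dots,EB,\dots)-c\operatorname{Var}B.$$

*Proof.* Information is concave in the law of $X_V$ and affine in the law of $X_{V^c}$. Also $I(X_1\wedge Z)\le I(X_1\wedge Z|X_2)$ for independent inputs. With the chain rule this gives part i.

The identity in part ii follows by subtracting the known terms from $Z$. Let $Q_B$ be the law of $\sum_{l\in V}b_lX_l+e$ when $\beta_j=B$. Since $Q_B$ is affine in $B$,
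$$H(Q_{EB})-EH(Q_B)=E\mathcal K(Q_B\|Q_{EB}).$$
The two laws on the right live on a fixed bounded set, and their means differ by $2b_j(B-EB)$. Pinsker's inequality finishes the proof. ∎

**Conditioning on a few coordinates.** The next lemma is a form of the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). It plays the part of Ahlswede's wringing.

**Lemma 1.2.** *Let $Y$ be a random vector in $\{0,1\}^N$ and let $r\ge1$. There is a set of fewer than $r$ coordinates such that the vector $U$ of their values satisfies*
$$\frac1{N^2}\sum_{i,i'}E|\operatorname{Cov}(Y_i,Y_{i'}|U)|\le\frac1{4\sqrt r}.$$

*Proof.* Draw $i_1,i_2,\dots$ independently and uniformly from $[N]$. Put $U_l=(Y_{i_1},\dots,Y_{i_l})$. Let $a_l$ be the mean of $N^{-1}\sum_i\operatorname{Var}(Y_i|U_l)$, the mean being taken also over the drawn indices.

Conditioning on a nonconstant binary variable $Y'$ lowers the mean variance of $Y_i$ by $\operatorname{Cov}(Y_i,Y')^2/\operatorname{Var}Y'$, which is at least $4\operatorname{Cov}(Y_i,Y')^2$. Therefore
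$$a_l-a_{l+1}\ge\frac4{N^2}\sum_{i,i'}E\operatorname{Cov}(Y_i,Y_{i'}|U_l)^2.$$
Since $0\le a_l\le\frac14$, for some $l<r$ the left side is at most $1/(4r)$. Apply the Cauchy–Schwarz inequality and fix the drawn indices suitably. ∎

**Conditional types.** We use the following bound from Csiszar and Körner (1981).

**Lemma 1.3.** *Fix sequences $q^n,v^n,z^n$ over finite alphabets. Let $X_1,\dots,X_n$ be independent with finite range, the law of $X_i$ depending only on $q_i$. If $d$ is the product of the four alphabet sizes, then*
$$P\{\mathcal I(X\wedge z\,|\,v,q)\ge y\}\le(n+1)^de^{-ny}.$$

Indeed, there are at most $(n+1)^d$ conditional types of $X^n$ given $(q^n,v^n,z^n)$. The probability of each is at most $e^{-nD}$, where $D$ is its conditional divergence from the law of $X$ given $q$. By the chain rule, $D\ge\mathcal I(X\wedge z|v,q)$.

**Codes and graphs.** We quote three results.

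**Theorem 1.4** (Sipser and Spielman (1996)). *For each $\varepsilon\in(0,\frac12)$ there is $\delta\in(0,1)$ with the following property. For all large $n$, messages of $n$ bits have an $\mathbb F_2$-linear encoding of length at most $n/(1-\varepsilon)$, from which the message is recovered in $O(n)$ operations whenever at most a fraction $\delta$ of the bits is wrong.*

Lengths missing from their family are obtained by cutting the message into a bounded number of pieces and padding with zeros.

**Theorem 1.5** (BCH decoding; Berlekamp (1968)). *For $y\in\mathbb F_{2^k}$ put $\sigma(y)=(y,y^3,\dots,y^{2s-1})$. A set of $s$ distinct nonzero elements is determined by the sum of their vectors $\sigma(y)$. For fixed $s$ it can be computed from this sum in $O(k^{c_0})$ operations, with $c_0$ absolute.*

**Theorem 1.6** (Motzkin and Straus (1965)). *Suppose a finite graph without loops has no clique of size $K+1$. Then two vertices drawn independently from any distribution are adjacent with probability at most $1-1/K$.*

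## 2. SEARCH FOR TWO VARIABLES

Two symmetric variables already show where the gain comes from. With one class, the inputs of the two SVs always have the same law. With $K$ equal classes, they come from different classes with probability $1-1/K$. The design can be tuned to that event, and the remaining probability $1/K$ is given up.

**Proof of Theorem 3**

By symmetry and Lemma 1.1, $\mathcal C(2)=\frac12\max_\beta I(\beta,\beta)$. Hence $c_K\ge\mathcal C(2)$, and $\Gamma(R)=0$ for $R\le\mathcal C(2)$. Averaging over the $K$-subsets of $[K+1]$ gives $c_{K+1}\le c_K$.

If $\bar\beta$ is the mean of $\beta_1,\dots,\beta_K$, separate concavity gives
$$K^{-2}\sum_{u,v}I(\beta_u,\beta_v)\le I(\bar\beta,\bar\beta).$$
Dropping the diagonal terms, we get $(1-1/K)c_K\le\mathcal C(2)$. So $c_K\to\mathcal C(2)$.

Take $\pi$ uniform on $[K]$, and let $\mu$ be the law of a uniformly permuted maximizer in the definition of $c_K$. For $u\ne v$ the integral of $I(\beta_u,\beta_v)$ equals $2c_K$. The integrals of $I_{\{1\}}$ and $I_{\{2\}}$ are equal by symmetry, so by Lemma 1.1 each is at least $c_K$. Thus $F_\mu(u,v)=c_K$, and $\Gamma(c_K)\le1/K$.

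Conversely, let $K\ge1$ and $R>c_{K+1}$, and take any stratified randomization. Join classes $u,v$ when $F_\mu(u,v)\ge R$. This relation is symmetric. It has no loops, since $F_\mu(u,u)\le\mathcal C(2)<R$.

In a clique of size $K+1$ every pair would satisfy $\int I(\beta_u,\beta_v)d\mu\ge2R$. Averaging over its pairs would give $c_{K+1}\ge R$, so there is no such clique. Theorem 1.6 yields $\Gamma(R)\ge1/K$.

This proves part i and shows that $\mathcal C_\gamma=c_K$ on the interval in part ii. Part ii then follows from Theorem 2, which is proved independently in Section 3. ∎

**Proof of Theorem 4, part ii**

We have just seen that $\mathcal C_\gamma\ge c_K$ for $\gamma>1/K$. So it suffices to find models with $c_K>\mathcal C(2)$.

*A model that works for all $K$.* Let $Z=1$ if $x_1\ne x_2$, and let $Z$ be a fair bit otherwise. Then $I=\varphi(p)$, where
$$p=P(X_1\ne X_2),\qquad\varphi(p)=h\Big(\frac{1-p}2\Big)-(1-p)\log2.$$
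The function $\varphi$ is strictly increasing on $[0,\frac35]$. Equal parameters give $p=2\beta(1-\beta)\le\frac12$, so $2\,\mathcal C(2)=\varphi(\frac12)$.

Take $\beta=(\frac12+a,\frac12-a,\frac12,\dots,\frac12)$ with $2a^2=\frac1{10}$. One pair of classes has $p=\frac35$, and all the others have $p=\frac12$. Hence $c_K>\mathcal C(2)$ for every $K$.

*A linear model for a given $K$.* Let $b_1=b_2=\frac12$ and $e=2Y$, where $P(Y=y)$ is proportional to $(1-\rho)^y$ on $\{0,\dots,M\}$. The parity of $Z$ reveals whether $X_1\ne X_2$. If $X_1=X_2$, then $Z=2(Y+B)-1$, where $B$ is the indicator of $X_1=1$. Therefore
$$I(\beta_1,\beta_2)=h(p)+(1-p)\,\psi\Big(\frac{\beta_1\beta_2}{1-p}\Big),\qquad p=\beta_1(1-\beta_2)+\beta_2(1-\beta_1), \tag{4}$$
where $\psi(a)=I(B\wedge Y+B)$ for $P(B=1)=a$.

The likelihood ratio of $Y+B$ is constant on $\{1,\dots,M\}$, so these values can be merged into one. As $M\to\infty$, the resulting channel tends to the following one: the output $0$ has probability $\rho$ when $B=0$ and is impossible when $B=1$. Hence, uniformly in $a$,
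$$\psi(a)\to h(\rho(1-a))-(1-a)h(\rho)=\rho\psi_0(a)+O(\rho^2),\qquad\psi_0(a)=-(1-a)\log(1-a).$$
Choose $M=M(\rho)$ so large that $\psi=\rho(\psi_0+o(1))$ uniformly as $\rho\to0$.

For equal parameters, (4) is $h(2\beta(1-\beta))+O(\rho)$, so its maximizers tend to $\frac12$. Since $h\le\log2$,
$$2\,\mathcal C(2)\le\log2+\frac\rho2\big(\psi_0(\tfrac12)+o(1)\big).$$
On the other hand, $I(\beta,\frac12)=\log2+\frac12\psi(\beta)$ for every $\beta$. Give one class the parameter $1-e^{-1}$ and all the others the parameter $\frac12$. A fraction $2/K$ of the pairs contains the first class, so
$$2c_K\ge\log2+\frac\rho2\Big(\psi_0(\tfrac12)+\frac2K\big(e^{-1}-\psi_0(\tfrac12)\big)+o(1)\Big).$$
Finally $e^{-1}>\frac12\log2=\psi_0(\frac12)$. So $c_K>\mathcal C(2)$ for small $\rho$. ∎

## 3. SEARCH IN THE GENERAL MODEL

Fix the data of Theorem 1. An *inner design* has $n$ rows and $M$ columns, each column belonging to a prescribed class. Row $i$ draws an atom $q_i$ of $\mu$, independently of the other rows. Its entries are then drawn independently, with the probabilities that this atom assigns to their classes.

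The *inner test* chooses the $s$-set $B$ of columns that maximizes $\mathcal I(x(B)\wedge z|q)$. Ties count as errors. The following lemma is the argument of Malyutov and Sadaka, with conditioning on $q$ added.

**Lemma 3.1.** *Let $\log M\le n(R+\eta/2)$. Suppose the SVs occupy $s$ distinct columns whose classes satisfy $F_\mu(\mathbf u)\ge R+\eta$. Then the error probability of the inner test, averaged over the inner design, tends to $0$ as $n\to\infty$. The convergence is uniform over such columns and over models with $|\mathcal Z|\le z_0$.*

*Proof.* Let $A$ be the set of true columns. The rows $(q_i,x_i(A),z_i)$ are IID on an alphabet of bounded size, and conditional information is uniformly continuous on the simplex. So, with probability tending uniformly to $1$,
$$\mathcal I(x_V\wedge z|x_{V^c},q)\ge|V|(R+3\eta/4)\quad\text{for all }V. \tag{5}$$

Let $B\ne A$, let $V$ index $A\setminus B$, and put $D=B\setminus A$. By the chain rule, $B$ does at least as well as $A$ only if
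$$\mathcal I(x(D)\wedge z|x_{V^c},q)\ge\mathcal I(x_V\wedge z|x_{V^c},q).$$
Given $(q,x(A),z)$, the rows of $x(D)$ are independent with laws depending only on $q_i$. This is true whatever the classes of the columns in $D$.

For each $V$ there are at most $M^{|V|}$ sets $D$. By Lemma 1.3, the probability that (5) holds and the test errs is at most
$$\sum_V(n+1)^dM^{|V|}e^{-n|V|(R+3\eta/4)}\le2^s(n+1)^de^{-n\eta/4},$$
where $d$ depends only on $s,\mu,z_0$. ∎

**Algorithm.** Choose the constants in the following order.

1. Take $\varepsilon\in(0,\frac12)$ with $(1-\varepsilon)(R+\eta/8)>R$, and take $\delta$ from Theorem 1.4.
2. Take an integer $a$ with $s^22^{-a}\le\delta/8$.
3. Put $\ell=\lfloor n(R+\eta/4)/\log2\rfloor$ and $M=K2^{a+2s+\ell}$. Fix $n$ so large that $\ell\log2\ge n(R+\eta/8)$, that $\log M\le n(R+\eta/2)$, and that the error in Lemma 3.1 is at most $\delta/8$.

Number the variables $0,\dots,t-1$, and attach four objects to each variable $\lambda$.

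- Its *class* $u(\lambda)$ is given by dividing the indices into intervals whose lengths differ from $\pi_ut$ by at most $1$.
- Its *name* $y(\lambda)$ is the nonzero element of $\mathbb F_{2^k}$ that corresponds to $\lambda$ modulo $2^k-1$ under a fixed bijection.
- Its *main word* is the encoding of the binary expansion of $\lambda$ by Theorem 1.4, of length $n_1$. Cut it into $m=\lceil n_1/\ell\rceil$ pieces $f_i(\lambda)$ of $\ell$ bits, padding the last one.
- Its *check word* is the encoding of $\sigma(y(\lambda))$, padded with zeros to $sm$ bits. Here we require $k\le m$, which holds if $c$ is small. The check word has between $sm$ and $2sm$ bits. Cut it into $m$ pieces $g_i(\lambda)$, padded to $2s$ bits each.

The design consists of $m$ blocks of $n$ rows. For each block $i$ draw, independently, a uniform binary $a\times k$ matrix $H_i$ and an inner design. The $M$ columns of the inner design are indexed by quadruples, called *labels*, whose first component is the class. In block $i$, variable $\lambda$ receives the column with label
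$$\big(u(\lambda),\ H_iy(\lambda),\ g_i(\lambda),\ f_i(\lambda)\big).$$
The test has three steps.

1. Apply the inner test in each block, obtaining $s$ labels.
2. In each block, add the third components of these labels modulo $2$. Join the sums over the blocks and decode by Theorem 1.4. From the result, find $s$ names by Theorem 1.5.
3. For each name $y$ and each block $i$, take the fourth component of the label whose second component is $H_iy$. Take zeros if there is not exactly one such label. Join these pieces and decode them, obtaining one index for each name.

If a decoder fails or exceeds its time bound, the test stops with an arbitrary answer.

**Proof of Theorem 1**

We have $N=nm\le n\log t/((1-\varepsilon)\ell\log2)+O(1)$. For large $t$ this is at most $R^{-1}\log t$.

The law of the classes of the SVs is within $O(1/t)$ of $\pi^s$ in total variation. Two distinct random indices have the same name with probability at most $1/(2^k-1)$. So, outside an event of probability
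$$\pi^s\{F_\mu<R+\eta\}+s^22^{-k}+O(1/t),$$
the names of the SVs are distinct and $F_\mu(\mathbf u)\ge R+\eta$. Fix such a tuple of SVs.

Call block $i$ *good* if the $s$ vectors $H_iy(\lambda_j)$ are distinct and the inner test returns the true labels. Each pair of these vectors coincides with probability $2^{-a}$. Hence the blocks are bad independently, each with probability at most $\delta/4$. By Hoeffding's inequality, at most $\delta m/2$ blocks are bad, except with probability $e^{-\delta^2m/8}$. Assume that this is so.

By linearity, the word formed in step 2 agrees in every good block with the encoding of $\sum_j\sigma(y(\lambda_j))$. It has at most $2s\cdot\delta m/2=\delta sm$ wrong bits, so it is decoded correctly. Thus step 2 finds the true names.

Each word formed in step 3 then agrees in every good block with the main word of the corresponding SV. It has at most $\ell\delta m/2\le\delta n_1$ wrong bits, so step 3 returns $A$. Since $m$ is of order $\log t$, part i follows for small $c$.

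The numbers $n$ and $M$ are constants, so step 1 takes $O(m)$ operations. ESI depends only on which outputs of a block are equal. The $s+1$ decodings by Theorem 1.4 take $O(m)$ operations, the products $H_iy$ take $O(km)$, and finding the names takes $O(k^{c_0})$. This proves part ii. ∎

**Proof of Theorem 2**

*Upper bound on MEP.* Let $R<R_1<R'$. Take a randomization that nearly attains $\Gamma(R')$. Apply Theorem 1 with rate $R_1$, with $\eta=R'-R_1$, and with $k\to\infty$. Some realization of the design is no worse than the average, and extra rows can be ignored. Hence $\limsup\gamma(N,t)\le\Gamma(R')$. Let $R'\downarrow R$.

*Lower bound on MEP.* Fix $\delta,L,K$ as in part iii, and put $r=\lceil s^2L^4/\delta^6\rceil$. We prove that
$$\liminf\gamma(N,t)\ge\Gamma_K(R-4\delta)-\delta. \tag{6}$$
Take any design and any test. We may assume that both are deterministic. Draw $\lambda_1,\dots,\lambda_s$ independently and uniformly; this changes the probability of success by at most $s^2/t$.

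First we extract a stratified randomization from the design. Let $Y$ be a uniformly chosen column, rewritten with entries $0,1$. Apply Lemma 1.2 to $Y$. The possible values of $U$ divide the variables into at most $K=2^r$ classes, with shares $\pi_u=P(U=u)$. Put
$$\beta_{u,i}=P(Y_i=1|U=u),$$
and let $\mu$ be the empirical distribution of the $N$ vectors $(\beta_{u,i})_u$.

The class tuple $\mathbf u$ of the SVs has law $\pi^s$. Given $\mathbf u$, their $s$ columns are independent. In row $i$ their entries have parameters $\beta_{u_1,i},\dots,\beta_{u_s,i}$.

For each $\mathbf u$ choose a set $V=V(\mathbf u)$ attaining the minimum in $F_\mu(\mathbf u)$. Let $Q_i(z|x_{V^c})$ be the conditional law of the $i$th output, given $\mathbf u$ and the $i$th inputs outside $V$. It is obtained by averaging $W$ over independent inputs in $V$, so it is defined for every $x_{V^c}$. Write $x_i$ for the $s$ entries of the SVs in row $i$, and put
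$$Q_i'=(1-\delta)Q_i+\frac\delta{|\mathcal Z|},\qquad S=\sum_{i=1}^N\log\frac{W(z_i|x_i)}{Q_i'(z_i|x_{i,V^c})}.$$
Each summand is almost surely at most $L$ in absolute value. Since $-\log(1-\delta)\le2\delta$,
$$E(S|\mathbf u)\le N\big(|V|F_\mu(\mathbf u)+2\delta\big). \tag{7}$$

Next we bound the variance of $S$ given $\mathbf u$. Given the columns, the summands are independent, so the noise contributes at most $NL^2$. Let $G_i(x_i)$ be the conditional mean of the $i$th summand given the columns.

For two variables with values $0,1$, the $\ell_1$ distance between their joint law and the product of their marginals is four times their absolute covariance. The $s$ columns are independent given $\mathbf u$, so these distances add up to a bound for the pair $(x_i,x_{i'})$. Hence
$$|\operatorname{Cov}(G_i,G_{i'}|\mathbf u)|\le4L^2\sum_{j=1}^s|\operatorname{Cov}(Y_i,Y_{i'}|U=u_j)|.$$
Sum over $i,i'$, average over $\mathbf u$, and use Lemma 1.2. This gives
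$$E\operatorname{Var}(S|\mathbf u)\le NL^2+sL^2N^2/\sqrt r.$$
By Chebyshev's inequality and the choice of $r$,
$$P\{S>E(S|\mathbf u)+\delta N\}\le\delta+\frac{L^2}{\delta^2N}. \tag{8}$$

Suppose that $F_\mu(\mathbf u)<R-4\delta$ and that the event in (8) does not occur. Then (7) gives, for large $t$,
$$S\le N|V|(R-\delta)\le|V|\log t-\delta N/2. \tag{9}$$

Finally we show, by the change of measure of Verdú and Han (1994), that success is unlikely under (9). Fix $\mathbf u$. On the event (9),
$$\prod_iW(z_i|x_i)\le t^{|V|}e^{-\delta N/2}\prod_iQ_i'(z_i|x_{i,V^c}).$$
For given indices $\lambda_{V^c}$, the last product is a probability distribution in $z$ that does not involve $\lambda_V$. For given $z$, at most $s^s$ choices of $\lambda_V$ lie in the set named by the test. So the probability that the class tuple is $\mathbf u$, that (9) holds and that the test succeeds is at most
$$t^{-s}\cdot t^{s-|V|}\cdot s^s\cdot t^{|V|}e^{-\delta N/2}=s^se^{-\delta N/2}.$$

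There are at most $K^s$ tuples $\mathbf u$. Altogether, the probability of success is at most
$$\pi^s\{F_\mu\ge R-4\delta\}+\delta+\frac{L^2}{\delta^2N}+(Ks)^se^{-\delta N/2}+\frac{s^2}t.$$
The first term is at most $1-\Gamma_K(R-4\delta)$. The last three tend to $0$ uniformly over designs and tests. This proves (6). Since $\Gamma_K\ge\Gamma$, letting $\delta\to0$ completes part i.

*Part ii.* If $0<R<\mathcal C_\gamma$, then $\Gamma(R+)<\gamma$. By part i, $N(\gamma)\le\lceil R^{-1}\log t\rceil$ for large $t$.

If $R>\mathcal C_{\gamma'}$ for some $\gamma'>\gamma$, then $\Gamma(R-)\ge\gamma'$. By part i and the monotonicity of $\gamma(N,t)$ in $N$, we get $N(\gamma)>\lfloor R^{-1}\log t\rfloor$ for large $t$.

So all limit points of $\log t/N(\gamma)$ lie between $\mathcal C_\gamma$ and $\lim_{\gamma'\downarrow\gamma}\mathcal C_{\gamma'}$.

*Part iii.* For $R>5\delta$, apply (6) and the upper bound of part i at the rate $R-\delta$. For $R\le5\delta$ the left inequality is trivial. The right inequality holds by definition. ∎

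**Proof of Theorem 4, parts i and iii**

*The rate for small $\gamma$ in a linear model.* By the minimax theorem applied to (2), there are weights $w_V\ge0$ with sum $1$ such that
$$J=\sum_Vw_VI_V/|V|\qquad\text{satisfies}\qquad J(\beta,\dots,\beta)\le\mathcal C(s)\ \text{ for all }\beta.$$
The function $J$ is nonnegative and continuous on $[0,1]^s$. It is smooth in the open cube, because there the supports of the output laws do not change. It vanishes at $(0,\dots,0)$ and $(1,\dots,1)$, while $\mathcal C(s)>0$. Choose $\kappa>0$ so that $J(\beta,\dots,\beta)\le\mathcal C(s)/2$ for $\beta\notin[\kappa,1-\kappa]$.

We claim that there is $K\ge s$ such that, for every $\beta\in[0,1]^K$,
$$\text{the mean of }J(\beta_{u_1},\dots,\beta_{u_s})\text{ over tuples of distinct indices is at most }\mathcal C(s). \tag{10}$$
For $s=1$ this is clear, so let $s\ge2$. We compare sampling with and without replacement, as in Diaconis and Freedman (1980).

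Let $\bar\beta$ and $v$ be the mean and variance of the numbers $\beta_1,\dots,\beta_K$, and put $\bar J=J(\bar\beta,\dots,\bar\beta)$. Let $E_0$, $E_1$, $E_2$ be the means of $J$ over all tuples, over tuples of distinct indices, and over the remaining tuples, respectively. Then
$$E_0=(1-\theta)E_1+\theta E_2,\qquad\theta\le s^2/K.$$
Replace the arguments of $J$ by their means one at a time. By Lemma 1.1,
$$E_0\le\bar J-c_1v,$$
where $c_1>0$ depends only on the model and the weights.

If $\bar\beta\notin[\kappa,1-\kappa]$ and $\theta\le\frac12$, then $E_1\le2E_0\le\mathcal C(s)$.

Now let $\bar\beta\in[\kappa,1-\kappa]$. The function $J$ is bounded on the cube and smooth near this part of the diagonal. So at every point $y$ of the cube it differs from its tangent plane at $(\bar\beta,\dots,\bar\beta)$ by at most $c_2\sum_j(y_j-\bar\beta)^2$. The constant $c_2$ does not depend on $\bar\beta$ or $K$.

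In both averages $E_1$ and $E_2$, each single index is uniform on $[K]$. Hence the linear terms have mean zero, and both averages lie within $c_2sv$ of $\bar J$. Consequently
$$E_1=E_0+\theta(E_1-E_2)\le\bar J-c_1v+2c_2s\theta v.$$
For large $K$ this is at most $\bar J\le\mathcal C(s)$, which proves (10).

Put $\gamma_0=K^{-s}$, and suppose that some randomization has $\pi^s\{F_\mu<R\}<\gamma_0$. Draw $K$ classes independently from $\pi$. There are at most $K^s$ ordered tuples of $s$ distinct draws, and each has law $\pi^s$. So for some outcome all of them have $F_\mu\ge R$.

For each such tuple $\int J\,d\mu\ge R$. Averaging over the tuples and using (10), we get $R\le\mathcal C(s)$. Thus $\Gamma(R)\ge\gamma_0$ for all $R>\mathcal C(s)$. Hence $\mathcal C_\gamma=\mathcal C(s)$ for $\gamma\le\gamma_0$, and Theorem 2 gives the first assertion of part i.

*The factor 2.* Fix $V$ and $\beta\in[0,1]^s$. A fair sign can be generated as follows. With probability $1/(2\max(\beta_j,1-\beta_j))\ge\frac12$, draw a sign with parameter $\beta_j$; otherwise take a suitable constant sign.

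Do this independently for each $j\in V$, and let $D\subset V$ be the set of indices for which the first option occurs. Conditioning on $D$ cannot increase entropy, and constants only shift the output. Therefore
$$I_V(\tfrac12,\dots,\tfrac12)\ge EI_D(\beta),\qquad\text{where }I_\emptyset=0.$$

For $j\notin D'$, the increment $I_{D'\cup\{j\}}(\beta)-I_{D'}(\beta)$ is the information about $X_j$ in $b_jX_j+\sum_{l\in D'}b_lX_l+e$. It is nonnegative, and by data processing it does not increase when $D'$ grows. So
$$I_D(\beta)\ge\sum_{j\in D}\big(I_{V\cap[j]}(\beta)-I_{V\cap[j-1]}(\beta)\big).$$
Taking means gives $EI_D(\beta)\ge\frac12I_V(\beta)$. Hence every $F_\mu(\mathbf u)$ is at most $2\min_V|V|^{-1}I_V(\frac12,\dots,\frac12)$. This completes part i.

*The bound in part iii.* This is the bound that Fano's inequality would give. To read it from (3), put $\bar\beta=\sum_u\pi_u\beta_u$. By separate concavity,
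$$E_{\pi^s}F_\mu\le\min_V\frac1{|V|}\int I_V(\bar\beta,\dots,\bar\beta)\,d\mu\le\mathcal C(s).$$
Markov's inequality gives $\Gamma(R)\ge1-\mathcal C(s)/R$. Hence $\mathcal C_\gamma\le\mathcal C(s)/(1-\gamma)$.

*Sharpness.* We let the other SVs impose an average cost constraint on the first one. We then give up a share of the variables, as is done for channels with such a constraint in Polyanskiy (2010).

Fix $0<\varepsilon<\min(\gamma,\frac13)$ and $0<a<(1-\gamma)/2$, and put $\rho=h(\varepsilon a)/2$. Let $G$ be the event that at most $a(s-1)$ of the inputs $x_2,\dots,x_s$ equal $1$. The output is $(x_2,\dots,x_s,Y)$. On $G$, the symbol $Y$ equals $x_1$ with probability $\rho$. In all other cases $Y$ is an erasure. Then
$$I_{\{1\}}=\rho\,h(\beta_1)P(G).$$
With equal parameters $\beta$, the probability $P(G)$ tends to $0$ as $s\to\infty$, uniformly over $\beta$ exceeding $a$ by any fixed amount. Hence
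$$\mathcal C(s)\le\rho\,(h(a)+o(1)).$$

Now take two classes and a one-point $\mu$. The first class has share $\gamma-\varepsilon$ and parameter $\varepsilon a$. The second has share $1-\gamma+\varepsilon$ and parameter
$$\beta^*=\frac{(1-2\varepsilon)a}{1-\gamma+\varepsilon}\in[\varepsilon a,\tfrac12].$$
For $V\ne\{1\}$ the output reveals at least $|V|/2$ of the inputs in $V$. So $I_V/|V|\ge\rho\ge I_{\{1\}}$, and $F_\mu=I_{\{1\}}$.

The mean parameter is at most $(1-\varepsilon)a$. Consider the tuples in which $u_1$ is the second class and the mean of $\beta_{u_2},\dots,\beta_{u_s}$ is at most $(1-\varepsilon/2)a$. As $s\to\infty$, their $\pi^s$-probability tends to $1-\gamma+\varepsilon$, and $P(G)\to1$ uniformly over them. Therefore
$$\mathcal C_\gamma\ge\rho\,(h(\beta^*)-o(1)).$$

So the supremum in part iii is at least $h(\beta^*)/h(a)$. As $a\to0$, this ratio tends to $(1-2\varepsilon)/(1-\gamma+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

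**Remark.** At a jump of $\mathcal C_\gamma$ we obtain only the two bounds given in the proof of Theorem 2, part ii. For general models outside Theorem 3, formula (3) has no fixed bound on the number of classes; Theorem 2, part iii, bounds that number for each prescribed accuracy. The linear example of Section 2 shows that the gain over $\mathcal C(2)$ is strict, but the gain it provides is small. The largest possible gain in linear models, which by Theorem 4 is at most a factor of $2$, remains open.
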